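\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{nosep,leftmargin=1.8em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}

\title{\bfseries Conditionally Correct Tool Caches Need Only\\ a Square Root of the Physical Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic tool cache can give every rollout the right marginal distribution
and still reverse a group-normalized policy update. We study a stronger
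contract: each rollout's feedback must be within total variation $\delta$ of
fresh execution, conditional on everything the learner has seen. This contract
controls the bias of every bounded update rule. We determine its worst-case
cost up to logarithms. For $N$ adaptively chosen rollouts with $k$ possible
feedback values, the number of physical calls is
$\min\{N,\sqrt{Nk/(\delta+\nu)}+k/\delta^2\}$, where $\nu$ is the level of
uniform noise already in the feedback. The upper bound is independent of the
tool's output space and the size of the policy. It is attained by a persistent
cache that reweights stored results after occasional audits. Behind this cache,
GRPO with randomly rounded rewards reaches an $\epsilon$-stationary policy with
$\tO(\epsilon^{-2})$ physical calls, and no method can use $o(\epsilon^{-2})$.
The standard guarantees under fresh execution are $\epsilon^{-4}$, or
$\epsilon^{-3}$ with variance reduction. In this model, a whole training run
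needs about as many physical calls as evaluating one policy.
\end{abstract}

\section{Introduction}
Suppose that scoring a rollout requires a random object that is expensive to
produce: a generated test suite, a simulated customer, or a sampled scenario.
Once the object exists, running another rollout against it is cheap. A trainer
would like to keep a few such objects and use them throughout training. The
difficulty is that the policy adapts to the feedback it receives. Later
rollouts depend on the stored objects, which then stop behaving like a fresh
sample.

Gupta \cite{gupta} showed that reuse can fail even without this adaptation.
Sharing one new result within each rollout group preserves every reward
marginal, yet can reverse the expected update of GRPO \cite{deepseekmath}.
That counterexample rules out marginal correctness as a certificate. It leaves
open what contract a cache should meet, how long a result may be kept, and
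whether reuse lowers the cost of training to a given accuracy. We ask:
\emph{how many physical calls does a cache need if every learner is to receive
nearly the same expected updates as under independent execution?}

The answer is about the square root of the number of rollouts, provided each
rollout reveals only a limited amount about the stored result. Our cache keeps
logarithmically many pools of results and serves from the first. It learns
weights that make each pool imitate the next. Only these corrections expose
the deeper pools to the learner, and the exposure falls geometrically with
depth. The last pool is therefore almost fresh.

Square-root savings from randomized reuse are known in adaptive data analysis
\cite{bassily,blanc}, and our proofs use ideas from that field. Our
contributions are:
\begin{enumerate}
\item Upper and lower bounds on physical calls that match, up to logarithms,
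in the number of rollouts, the feedback alphabet, the accuracy and the noise
level simultaneously (Theorem~\ref{thm:law}).
\item The resulting cost of approximately preserving the joint law of each
group. A long run of $T$ groups of size $G$ needs about $G\sqrt{Tk/\delta}$
calls (Corollary~\ref{cor:groups}). Independent execution uses $GT$ calls, and
per-group sharing uses $T$.
\item An end-to-end rate of $\widetilde\Theta(\epsilon^{-2})$ physical calls
for nonconvex policy optimization, independent of the number of parameters and
actions (Theorem~\ref{thm:train}).
\end{enumerate}
All results are mathematical. We report no experiments.

\section{Related work and scope}
\paragraph{Tool caching.}
TVCache reuses results of deterministic stateful tools \cite{tvcache}, and
CacheRL trains agents on cached rollouts \cite{cacherl}. Gupta \cite{gupta} and
Sakib \cite{sakib} study randomness shared within a group. PEGASUS fixes the
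simulator's randomness for a whole policy search \cite{pegasus}. Its guarantee
uses uniform convergence, so the number of draws grows with the complexity of
the policy class and the dynamics. Our bounds have no such term.

\paragraph{Policy-gradient complexity.}
Plain policy gradient reaches gradient norm $\epsilon$ with $O(\epsilon^{-4})$
fresh episodes \cite{yuan}, and variance reduction gives $O(\epsilon^{-3})$
\cite{shen,xu}. These exponents are optimal for general stochastic gradient
oracles \cite{arjevani}. We count independent draws of the environment
separately from rollouts, and we use the fact that a draw reaches the learner
only through a finite feedback symbol. Foster et al.\ make a similar
distinction between samples and oracle calls, and obtain
$\widetilde\Theta(\epsilon^{-2})$ samples for convex losses \cite{foster}.

\paragraph{Adaptive data analysis.}
Differential privacy allows $M$ adaptively chosen means to be estimated to
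accuracy $\alpha$ from $\tO(\sqrt M/\alpha^2)$ samples \cite{dwork,bassily}.
The model closest to ours is Blanc's \cite{blanc}, in which each query is run
on a random stored sample. His mutual-information bound translates into
$\tO(\sqrt{Nk}/\delta)$ calls in our setting. We replace the factor $1/\delta$
in this leading term by the optimal $1/\sqrt{\delta+\nu}$. Gribelyuk et al.\
\cite{gribelyukada} take up the question of whether
$\tO(\sqrt M/\alpha+1/\alpha^2)$ samples suffice for means. Our binary case is
closely related to that question and implies that bound
(Section~\ref{sec:upper}). We claim no priority for this consequence.

\paragraph{Sources of the techniques.}
The idea that a hierarchy of correctors can learn from the queries that expose
an error comes from robust streaming \cite{gribelyukstream}. Each of our levels
resembles private multiplicative weights \cite{pmw}. It uses the exponential
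mechanism \cite{mt} and charges privacy loss only to corrections, as in
\cite{cohenlyu}. The analysis combines the posterior view of Jung et al.\
\cite{jung} with paired samples as in \cite{cmi}. The lower bound adapts
interactive fingerprinting with one-time pads \cite{hu,su} and the
fingerprinting identity of \cite{bsu}.

\section{Model and estimators}
A \emph{physical call} returns an independent result $X\sim P$ in a measurable
space $\cX$. A \emph{rollout} is a measurable map $q$ from $\cX$ to probability
vectors on $k\geq2$ symbols. The vector $q(x)$ is the law of the feedback when
the rollout is run against $x$. The feedback comprises the reward and anything
else the learner observes. Under independent execution its law is
$Pq=\E\,q(X)$. We call an evaluation of $q$ at a stored result a \emph{replay}.

Rollouts have \emph{noise level} $\nu\in[0,1/2]$ if every entry of every $q(x)$
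is at least $\nu/k$. The value $\nu=0$ imposes no restriction.

\paragraph{Learners and caches.}
For $t=1,\dots,N$, a learner submits a rollout $q_t$ and receives a symbol
$y_t$. It may be any randomized procedure and may know $P$. Let $\cH_t$ be its
history just before $y_t$ arrives, including $q_t$ and the coins it has drawn.
A cache with budget $n$ makes at most $n$ physical calls, sees each $q_t$ in
full, and chooses $y_t$ by any computation. It does not know $P$. Define
\begin{equation}
e_t=\TV\bigl(\mathcal L(y_t\mid\cH_t),\,Pq_t\bigr).
\end{equation}
The cache is \emph{$\delta$-correct} if $N^{-1}\sum_t\E e_t^2\leq\delta^2$ for
every $P$ and every learner whose rollouts have noise level $\nu$. Let
$n^*(N,k,\nu,\delta)$ be the least budget that permits this for every $\cX$.

The two-action model of \cite{gupta} is a special case, with one constant
rollout and one that reports $X$. If $X$ is a fair bit shared within the group,
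every report after the first has $e_t=1/2$. The contract thus detects the
dependence that marginal correctness misses.

\paragraph{Updates.}
A \emph{group learner} chooses its rollouts $G$ at a time, so that $N=GT$ for
$T$ groups. Its update is a vector-valued function of its history and the
group's feedback. For actions $a_i$ with rewards $r_i$, the GRPO update is
\begin{equation}
U=\frac1G\sum_{i=1}^G\frac{r_i-\bar r}{s_r}\,\nabla_\theta\log\pi_\theta(a_i),
\label{eq:grpo}
\end{equation}
where $\bar r$ is the group mean, $s_r^2=G^{-1}\sum_i(r_i-\bar r)^2$, and $U=0$
if $s_r=0$.

Below, $c$ and $C$ are positive absolute constants that may change between
occurrences, and $\delta_0\leq1/100$ is a sufficiently small absolute constant.
Tildes hide logarithmic factors.

\section{The cost of conditional correctness}
We first check that the contract protects the learner's updates.

\begin{proposition}[Conditional correctness controls every bounded update]
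\label{prop:bias}
Run a group learner against a $\delta$-correct cache. Condition on its history
after it has chosen group $v$, and let $E_v$ be the total variation distance
between the joint law of that group's feedback and its law under independent
execution. Then $T^{-1}\sum_v\E E_v^2\leq G^2\delta^2$. For updates of norm at
most $B$, the difference $b_v$ between the two conditional expected updates
satisfies
\[
T^{-1}\sum_v\E\|b_v\|^2\leq(2BG\delta)^2.
\]
\end{proposition}
\begin{proof}
Couple cached and independent feedback maximally, one symbol at a time. The
conditional probability that they first differ at rollout $t$ is at most the
conditional mean of $e_t$. Hence $E_v$ is at most the conditional mean of
$\sum_{t\in v}e_t$. Jensen's inequality and Cauchy--Schwarz give the first
claim. The second follows from $\|b_v\|\leq2BE_v$.
\end{proof}

The update may involve normalization, ranking or clipping, since only its
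boundedness is used.

\begin{theorem}[The square-root law]
\label{thm:law}
For $N\geq1$, $k\geq2$, $0\leq\nu\leq1/2$ and $0<\delta\leq\delta_0$, put
\[
\Psi=\min\left\{N,\ \sqrt{\frac{Nk}{\delta+\nu}}+\frac{k}{\delta^2}\right\}.
\]
Then
\[
c\,\Psi\ \leq\ n^*(N,k,\nu,\delta)\ \leq\ C\,\Psi\log^5(N/\delta).
\]
The upper bound is attained by a cache that, with budget $n$, makes at most
$N+144n/\delta^2$ replays in expectation.
\end{theorem}

The next three subsections give the cache, its analysis and the lower bound.

\subsection{A cache with layered pools}
For a sufficiently large absolute constant $C_0$, set
\begin{equation}
L=\lceil\log_2(8/\delta)\rceil,\quad
\tau=\frac{\delta}{32L},\quad
\ell=10\log\frac N\delta,\quad
m=\left\lceil C_0\left(\sqrt{\frac{\ell Nk}{\delta+\nu}}
 +\frac{\ell(k+\ell)}{\tau^2}\right)\right\rceil.
\label{eq:params}
\end{equation}
If $Lm\geq N$, use independent execution. Otherwise draw $L$ pools of $m$
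results each. In both cases the budget is $O(\Psi\log^5(N/\delta))$. From now
on assume $Lm<N$, and put
\[
\gamma_j=2^{-j},\qquad
\lambda=\frac{k+\ell}{\tau},\qquad
K_j=\left\lfloor\frac{9\gamma_j^2}{\tau^2}\right\rfloor+1,\qquad
p_0=\frac{144}{N\delta^2}.
\]
Then $1/N\leq p_0<1$ and $\tau\leq\gamma_L\leq\delta/8$. Also
$K_j\leq10\gamma_j^2/\tau^2$ for $j\leq L$.

Write $X_{j,1},\dots,X_{j,m}$ for pool $j$ and
$S_j(f)=m^{-1}\sum_if(X_{j,i})$ for its average. Each level $j<L$ has a weight
function $u_j:\cX\to[1-\gamma_j,1+\gamma_j]$, initially equal to $1$. Let
\[
w_j=u_ju_{j+1}\cdots u_{L-1},\qquad w_L=1.
\]
These products always lie in $[1/4,3]$. The cache handles a rollout $q$ in two
steps.

\paragraph{Serve.}
Choose a result from pool 1 with probability proportional to $w_1$, and run
the rollout against it. With probability $\delta/8$, replace the feedback by a
uniform symbol. The returned symbol has law
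\begin{equation}
\mu=\Bigl(1-\frac\delta8\Bigr)\frac{S_1(w_1q)}{S_1(w_1)}
 +\frac{\delta}{8k}\mathbf 1.
\label{eq:serve}
\end{equation}

\paragraph{Audit.}
With probability $p_0$, replay $q$ on all stored results and visit the levels
$j=1,\dots,L-1$ in that order. At level $j$, put $g=w_{j+1}q$. Repeat the
following \emph{test} as long as this level has made fewer than $K_j$
corrections over the whole run.
\begin{enumerate}
\item Compute the discrepancy $D=S_j(u_jg)-S_{j+1}(g)\in\R^k$.
\item Give each $s\in\{\pm1\}^k$ the score $\langle s,D\rangle$, and give an
extra outcome \textsf{stop} the score $3\tau$. Draw one outcome with
probability proportional to $\exp(\lambda\cdot\text{score})$.
\item On \textsf{stop}, leave this level. On $s$, make a \emph{correction}:
replace $u_j$ by $u_j-\frac\tau9\langle s,g\rangle$, clipped pointwise to
$[1-\gamma_j,1+\gamma_j]$.
\end{enumerate}

Only the values of the weights at stored results need to be kept. Step 2 takes
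$O(k)$ operations, because the sign vectors have total weight
$\prod_y2\cosh(\lambda D_y)$ and conditionally independent coordinates. The
expected number of audits is $144/\delta^2$, which gives the replay count in
Theorem~\ref{thm:law}.

\subsection{Why the cache is correct}
\label{sec:upper}
Fix the learner's coins. The \emph{transcript} $\cT$ lists all feedback
symbols, audit decisions and test outcomes. It omits which stored result was
served. It takes finitely many values, and its support does not depend on the
pools. Every rollout and every weight function, viewed as a function on $\cX$,
is determined by the preceding part of $\cT$.

For the analysis, draw a further pool $L+1$ that the cache never uses, and put
$w_{L+1}=1$. Let $g_{j,t}=w_{j+1}q_t$, with the weights in force when rollout
$t$ is served. Levels are audited in increasing order, so this is also the
function $g$ used at level $j$ if $t$ is audited.

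\begin{lemma}[Deeper pools have less influence]
\label{lem:swap}
Fix the pools, a level $1\leq j\leq L$ and an index $i$. Let $\Lambda(\cT)$ be
the probability of $\cT$ after exchanging $X_{j,i}$ and $X_{j+1,i}$, divided by
its probability before the exchange. Under the original pools,
$\E\Lambda^z\leq e^\ell$ for $z=\pm4\ell/\gamma_j$.
\end{lemma}

The exchange affects only neighboring levels, whose corrections are capped,
and it affects serving only when $j=1$. Appendix~\ref{app:swap} gives the
calculation. The next lemma turns small influence into the existence of good
weights. The cache does not need to compute these weights.

\begin{lemma}[Each pool can imitate the next]
\label{lem:transport}
Fix $1\leq j\leq L$. With probability at least $1-(2m+N)e^{-\ell}$, there are
numbers $u_1^*,\dots,u_m^*\in[1-\gamma_j,1+\gamma_j]$ such that
\begin{equation}
\Bigl\|\frac1m\sum_{i=1}^m u_i^*\,g_{j,t}(X_{j,i})-S_{j+1}(g_{j,t})\Bigr\|_1
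\leq\tau\qquad\text{for all }t\leq N.
\label{eq:transport}
\end{equation}
\end{lemma}
\begin{proof}
Generate the two pools from independent draws $Y_i^+,Y_i^-\sim P$ and
independent fair signs $\sigma_i$, by setting $X_{j,i}=Y_i^{\sigma_i}$ and
$X_{j+1,i}=Y_i^{-\sigma_i}$. Condition on all the $Y_i^\pm$ and on the other
pools. Define
\[
\omega_i(\pm)=\Pr(\sigma_i=\pm\mid\cT,\sigma_{<i}),\qquad
u_i^*=\frac{\omega_i(-\sigma_i)}{\omega_i(\sigma_i)}.
\]
If $Q_\sigma(\cT)$ is the transcript probability given all the signs, and
$\sigma^{(i)}$ is $\sigma$ with sign $i$ flipped, Bayes' rule gives
\[
u_i^*=\frac{\sum_{\sigma_{>i}}Q_{\sigma^{(i)}}(\cT)}
           {\sum_{\sigma_{>i}}Q_\sigma(\cT)}
     =\E[\Lambda\mid\cT,\sigma_{\leq i}].
\]
Both powers in Lemma~\ref{lem:swap} are convex on $(0,\infty)$, so
$\E(u_i^*)^z\leq e^\ell$. By Markov's inequality, the event
$I_i=\{|\log u_i^*|\leq\gamma_j/2\}$ fails with probability at most
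$2e^{-\ell}$. On $I_i$, the weight $u_i^*$ lies in the required interval.

Now condition on $\cT$, and fix $h=\langle s,g_{j,t}\rangle$ for some $t$ and
$s\in\{\pm1\}^k$. This is a fixed function with $|h|\leq3$, and
\[
\E[u_i^*h(X_{j,i})\mid\cT,\sigma_{<i}]
=\sum_{\varsigma=\pm}\omega_i(-\varsigma)h(Y_i^{\varsigma})
=\E[h(X_{j+1,i})\mid\cT,\sigma_{<i}].
\]
Flipping $\sigma_i$ inverts $u_i^*$, so $I_i$ is determined by
$(\cT,\sigma_{<i})$. Hence the variables
$\mathbf 1_{I_i}\bigl(u_i^*h(X_{j,i})-h(X_{j+1,i})\bigr)$ are martingale
differences bounded by $8$. By Azuma's inequality, their average exceeds $\tau$
with probability at most $e^{-m\tau^2/128}\leq2^{-k}e^{-\ell}$. A union bound
over $s$, $t$ and the events $I_i$ proves the lemma.
\end{proof}

Let $\mathcal E$ be the event that all three of the following hold:
\begin{enumerate}[label=(\roman*)]
\item the conclusion of Lemma~\ref{lem:transport} holds for every $j\leq L$;
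\item $\|S_{L+1}(q_t)-Pq_t\|_1\leq\tau$ for every $t$;
\item every test draws an outcome whose score is within $\tau$ of the best.
\end{enumerate}
Pool $L+1$ is independent of $\cT$. Hoeffding's inequality and a union bound
over sign vectors show that (ii) fails with probability at most $Ne^{-\ell}$.
A given test violates (iii) with probability at most
$2^ke^{-\lambda\tau}\leq e^{-\ell}$, and there are at most
$NL+\sum_jK_j\leq NL+N$ tests. Therefore
\begin{equation}
\beta:=\Pr(\mathcal E^c)\leq6NLe^{-\ell}=6NL(\delta/N)^{10}.
\label{eq:beta}
\end{equation}

Define $d_{j,t}=\|S_j(w_jq_t)-S_{j+1}(w_{j+1}q_t)\|_1$, using the weights in
force when $t$ is served. If $t$ is audited, this is the initial value of
$\|D\|_1$ at level $j$.

\begin{lemma}[Audits find little total discrepancy]
\label{lem:potential}
On $\mathcal E$, no level reaches its cap $K_j$, and for each $j<L$,
\[
\sum_{t\text{ audited}}(d_{j,t}-4\tau)_+^2\leq9\gamma_j^2.
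\]
\end{lemma}
\begin{proof}
Consider the potential $\Phi=m^{-1}\sum_i(u_j(X_{j,i})-u_i^*)^2$. It is
initially at most $\gamma_j^2$ and changes only at corrections of level $j$.
At such a correction put $h=\langle s,g\rangle$. By \eqref{eq:transport},
\[
m^{-1}\sum_i\bigl(u_j(X_{j,i})-u_i^*\bigr)h(X_{j,i})
\geq\langle s,D\rangle-\tau.
\]
By (iii), $\langle s,D\rangle\geq\max\{2\tau,\|D\|_1-\tau\}$. Clipping cannot
increase the distance to $u_i^*$, and $h^2\leq9$. So $\Phi$ falls by at least
\begin{equation}
\frac{2\tau}9\bigl(\langle s,D\rangle-\tau\bigr)-\frac{\tau^2}9
\ \geq\ \frac\tau9\max\{\tau,\ 2\|D\|_1-5\tau\}.
\label{eq:drop}
\end{equation}
There are thus at most $9\gamma_j^2/\tau^2<K_j$ corrections. Every visit to
level $j$ therefore ends with \textsf{stop}, and (iii) then gives
$\|D\|_1\leq4\tau$.

A correction changes $u_j$ by at most $\tau/3$ pointwise, so it changes
$\|D\|_1$ by at most $\tau$. It lowers $(\|D\|_1-4\tau)_+^2$ by at most
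$2\tau(\|D\|_1-4\tau)_+$, which by \eqref{eq:drop} is at most nine times the
fall in $\Phi$. During the audit of $t$, this quantity goes from
$(d_{j,t}-4\tau)_+^2$ to zero. Summing over audits proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:law}]
On $\mathcal E$, property (i) at level $L$ and property (ii) give
$\|S_L(q_t)-Pq_t\|_1\leq\gamma_L+2\tau$. The discrepancies telescope, so
\[
\|S_1(w_1q_t)-Pq_t\|_1\leq\sum_{j<L}d_{j,t}+\gamma_L+2\tau.
\]
Normalizing a nonnegative vector at most doubles its $\ell_1$ distance from a
probability vector. Hence, on $\mathcal E$, the law $\mu_t$ in
\eqref{eq:serve} satisfies
\begin{equation}
\TV(\mu_t,Pq_t)\leq\sum_{j<L}(d_{j,t}-4\tau)_++4L\tau+\gamma_L+\frac\delta8
\leq\sum_{j<L}(d_{j,t}-4\tau)_++\frac{3\delta}8.
\label{eq:tv}
\end{equation}
The decision to audit $t$ is independent of $d_{j,t}$, and $d_{j,t}\leq6$
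always. Lemma~\ref{lem:potential} therefore gives
\[
p_0\,\E\sum_{t=1}^N(d_{j,t}-4\tau)_+^2\leq9\gamma_j^2+36N\beta.
\]
By Minkowski's inequality and $\sum_j\gamma_j\leq1$,
\[
\Bigl(\frac1N\sum_t\E\,\TV(\mu_t,Pq_t)^2\Bigr)^{1/2}
\leq\frac{3\delta}8+\frac3{\sqrt{p_0N}}+6L\sqrt{\beta/p_0}+\sqrt\beta
\leq\delta.
\]
Here the second term equals $\delta/4$, and \eqref{eq:beta} bounds the sum of
the last two by $\delta/4$. Now average over the learner's coins. Since
$\mathcal L(y_t\mid\cH_t)=\E[\mu_t\mid\cH_t]$, Jensen's inequality gives the
same bound for $e_t$.
\end{proof}

\paragraph{A guarantee for every rollout.}
At the price of more replays, one can audit every rollout before serving it,
visiting the levels in decreasing order. Let $g_{j,t}$ be the function used at
level $j$ in that audit. Lemmas~\ref{lem:swap} and~\ref{lem:transport} and the
bound on corrections hold with the same proofs. A correction at one level does
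not affect the discrepancies at deeper levels. On $\mathcal E$, all
discrepancies are therefore at most $4\tau$ at serving time, and
\eqref{eq:tv} gives $\max_t\TV(\mu_t,Pq_t)\leq\delta$. To estimate the mean of
$f:\cX\to[0,1]$, submit the rollout $\Bern(1/4+f/2)$ a total of
$\tO(\alpha^{-2})$ times. This yields the bound for adaptive means mentioned in
Section~2.

\subsection{No cache can do better}
The first construction places the informative results in rare classes. A
correct cache must let its answers depend on the few such results it holds.
The learner uses this dependence to identify them and stop asking about them.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:law}]
Consider a $\delta$-correct cache with budget $n$.

\emph{The tool.} Let the symbols be $0,1,\dots,K$, where $K=k-1$. Put
\[
\rho=\max\{\nu,100\delta\},\qquad M=4n+1,\qquad A=\sqrt{3N\rho/K}.
\]
There are $K$ classes of $M$ members each. Every member has an independent
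uniform key in $\{0,1\}^N$. Given the keys, the tool returns a null result with
probability $1-\rho$. Otherwise it returns the name and key of a uniform
member. Let $\mathcal S$ be the set of members in the cache's $n$ draws, which
we may take to be made in advance. Then $\E|\mathcal S|\leq n\rho$.

\emph{The learner.} The learner knows the keys. Each member starts active, with
score zero. At step $t$, the learner draws a uniform bias $p_y\in[0,1]$ for
each class $y$. Each active member $(y,i)$ gets an independent bit
$b_{y,i}\sim\Bern(p_y)$, and each inactive member gets the bit $0$. The rollout
is specified by the table of these bits, each added modulo 2 to bit $t$ of its
member's key. On a result from class $y$, the rollout decrypts the relevant
entry and reports $y$ if the bit is $1$. In all other cases it reports $0$.
With probability $\nu$, the report is replaced by a uniform symbol. Writing
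$\bar b_y=M^{-1}\sum_ib_{y,i}$, we have
\begin{equation}
Pq_t(y)=(1-\nu)\frac{\rho\,\bar b_y}{K}+\frac\nu k\qquad(1\leq y\leq K).
\label{eq:target}
\end{equation}
If the feedback is $y\neq0$, the learner adds $b_{y,i}-p_y$ to the score of
each active member $(y,i)$. A member whose score reaches $A$ becomes
permanently inactive. No score exceeds $A+1$.

Average over the keys. Condition on the cache's draws and on all earlier
biases, bits, tables and cache actions. The table entries of members outside
$\mathcal S$ are then independent fair bits. Thus $y_t$ depends on the current
biases and bits only through the bits of members in $\mathcal S$.

\emph{Most members stay active.} The score of a member of class $y$ outside
$\mathcal S$ is a martingale. Given the past and $y_t$, its increment has
variance at most $\frac14\mathbf 1\{y_t=y\}$. The expected number of nonzero
feedback symbols is at most $N(\rho+\nu+\rho/100)\leq3N\rho$. By Chebyshev's
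inequality, the expected fraction of members that ever become inactive is at
most
\[
\frac{3N\rho}{4KA^2}+\frac{n}{KM}\leq\frac12.
\]

\emph{The stored members gain score.} Put $\psi_t(y)=2p_y-1$ for $y\neq0$ and
$\psi_t(0)=0$. Suppose class $y$ has $r$ active members in $\mathcal S$, whose
bits sum to $b$. The posterior mean of $p_y$ given these bits is
$\hat p=(b+1)/(r+2)$, and conditioning further on $y_t$ does not change it.
Since $b-r\hat p=2\hat p-1$, the expected increase at step $t$ in the total
score of $\mathcal S$ equals $\E\psi_t(y_t)$.

For a uniform bias, $\E(2p-1)=0$ and $\E[p(2p-1)]=1/6$. At least half the
members are active in expectation, so \eqref{eq:target} gives
$\E\langle\psi_t,Pq_t\rangle\geq\rho/24$. The function $\psi_t$ is known to the
learner and bounded by $1$, so $\E\psi_t(y_t)\geq\rho/24-2\E e_t$. The average
of $\E e_t$ is at most $\rho/100$. Summing over $t$,
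\begin{equation}
(A+1)\,\E|\mathcal S|\geq N\rho/50.
\label{eq:score}
\end{equation}
It follows that
\begin{equation}
n\geq\frac{N}{50(A+1)}
\geq c\min\Bigl\{N,\sqrt{Nk/(\delta+\nu)}\Bigr\}.
\label{eq:first}
\end{equation}

\emph{The estimation term.} We use the following standard fact
\cite{han,kamath}. There is an absolute $c_1>0$ such that every estimator of a
distribution on $k\geq2$ points from $n$ samples has worst-case expected
$\ell_1$ error at least $c_1\min\{1,\sqrt{k/n}\}$.

Let $\cX$ be the set of $k$ symbols. Submit, $N$ times, the rollout $q$ that
reports $X$ with probability $1-\nu$ and a uniform symbol otherwise. Let
$\hat\mu$ be the empirical law of the feedback. Its difference from
$N^{-1}\sum_t\mathcal L(y_t\mid\cH_t)$ is a martingale average with expected
squared Euclidean norm at most $1/N$. Hence
$\E\|\hat\mu-Pq\|_1\leq2\delta+\sqrt{k/N}$. Undoing the uniform noise gives an
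estimator of $P$ from $n$ samples with expected error at most
$4\delta+2\sqrt{k/N}$.

If $\delta_0\leq c_1/16$ and $N\geq64k/c_1^2$, the fact forces
$n\geq c\min\{N,k/\delta^2\}$. For smaller $N$, \eqref{eq:first} already gives
$n\geq cN$. The two bounds together give $n\geq c\Psi$.
\end{proof}

One might hope to save more by constraining only the joint law of each group.
For long runs, this weaker requirement costs as much as the per-rollout
contract that implies it.

\begin{corollary}[The cost of preserving group laws]
\label{cor:groups}
Let $\nu=0$, $\delta\leq\delta_0$ and $T\geq kG^2/\delta^3$. With $E_v$ as in
Proposition~\ref{prop:bias}, the least budget that guarantees
$T^{-1}\sum_v\E E_v\leq\delta$ for every tool and every group learner is
$\widetilde\Theta\bigl(G\sqrt{Tk/\delta}\bigr)$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:bias}, a $(\delta/G)$-correct cache suffices. Its
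budget is $\tO(G\sqrt{Tk/\delta}+kG^2/\delta^2)$, and the first term dominates.

For the lower bound, run the preceding construction for $T$ steps with
$\rho=200\delta$, but give the non-null results total probability $\rho/G$.
At each step, submit the same rollout $G$ times as one group. Take $y_t$ to be
the first nonzero feedback in the group, or $0$ if there is none. Under
independent execution, $\Pr(y_t=y)$ lies between $(1-\rho)\rho\bar b_y/K$ and
$\rho\bar b_y/K$ for $y\neq0$. Under the cache, the conditional law of $y_t$ is
therefore within $\delta+\rho^2\leq\rho/100$ of the right side of
\eqref{eq:target}, on average. This is the only accuracy property used to prove
\eqref{eq:score}, so that inequality holds with $T$ in place of $N$. Now
$\E|\mathcal S|\leq n\rho/G$, which gives $n\geq cG\sqrt{Tk/\delta}$.
\end{proof}

\section{An end-to-end training guarantee}
An episode draws $X\sim P$, and the agent takes $H$ actions from a finite set.
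Between actions it receives an observation in a finite set $\mathcal O$,
determined by $X$ and its actions so far. The final reward is a function
$R\in[0,1]$ of $X$ and all the actions. Let $J(\theta)$ be the expected reward
of the policy $\pi_\theta$, where $\theta\in\R^d$. Assume that the action
probabilities are positive and twice continuously differentiable, with
\begin{equation}
\|\nabla_\theta\log\pi_\theta\|\leq1,\qquad
\|\nabla_\theta^2\log\pi_\theta\|_{\mathrm{op}}\leq1
\label{eq:regular}
\end{equation}
for every action and history. Differentiating the trajectory probabilities
gives $\|\nabla J\|\leq H$ and $\|\nabla^2J\|_{\mathrm{op}}\leq H^2+H$.

\begin{theorem}[Training costs about as much as one evaluation]
\label{thm:train}
For sufficiently small $\epsilon$, each of the following learners, run behind
the cache of Theorem~\ref{thm:law}, returns $\hat\theta$ with
$\E\|\nabla J(\hat\theta)\|\leq\epsilon$. It uses $\tO(\epsilon^{-2})$ physical
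calls, $O(\epsilon^{-4})$ rollouts and $\tO(\epsilon^{-4})$ expected replays.
\begin{enumerate}[label=(\alph*)]
\item For $H=1$: GRPO as in \eqref{eq:grpo}, with any fixed $G\geq2$ and
rounded rewards $r\sim\Bern(1/4+R/2)$.
\item For any fixed $H$ and $|\mathcal O|$: the score estimator
\eqref{eq:multi} below.
\end{enumerate}
The constants depend only on $G$ in (a), and on $H$ and $|\mathcal O|$ in (b).
Conversely, every method with this guarantee needs $\Omega(\epsilon^{-2})$
physical calls, even when $H=d=1$.
\end{theorem}
\begin{proof}
We use the usual estimate for biased gradient ascent. Suppose $F$ is bounded
and has a Lipschitz gradient. Let $\theta_{v+1}=\theta_v+T^{-1/2}U_v$, where
$U_v$ is bounded and has conditional mean $\nabla F(\theta_v)+b_v$. Sum the
smoothness inequality over $v$, and use
$2\langle x,x+b\rangle\geq\|x\|^2-\|b\|^2$. This gives
\begin{equation}
\frac1T\sum_v\E\|\nabla F(\theta_v)\|^2
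\leq O(T^{-1/2})+\frac1T\sum_v\E\|b_v\|^2.
\label{eq:ascent}
\end{equation}
If $U_v$ is unbiased under independent execution, Proposition~\ref{prop:bias}
and Jensen's inequality bound the last term by $O(\delta^2)$. Take $T$ to be a
large multiple of $\epsilon^{-4}$ and $\delta$ a small multiple of $\epsilon$.
A uniformly chosen iterate then has $\E\|\nabla F\|\leq\epsilon/2$. For fixed
$k$ and $\nu=1/2$, Theorem~\ref{thm:law} gives the stated numbers of calls and
replays. It remains to identify $F$ in each case.

(a) Here $k=2$ and $\nu=1/2$, and $\|U\|\leq1$ by Cauchy--Schwarz. Put
$p=1/4+J/2$. Under independent execution, the score $\nabla\log\pi_\theta$ has
mean $\nabla p/p$ given $r=1$ and mean $-\nabla p/(1-p)$ given $r=0$. In a
group with $Z$ successes, the positive advantages sum to $\sqrt{Z(G-Z)}$ and
the negative ones sum to its opposite. This gives the known identity
\cite{davis,zhang}
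\[
\E U=\phi_G(p)\nabla p,\qquad
\phi_G(p)=\frac{\E\sqrt{Z(G-Z)}}{Gp(1-p)},\qquad Z\sim\Bin(G,p).
\]
The function $\phi_G$ is smooth on $[1/4,3/4]$. Since
$\sqrt{Z(G-Z)}\geq2Z(G-Z)/G$, we have $\phi_G\geq2(1-1/G)\geq1$. So
$F(\theta)=\int_{1/4}^{p(\theta)}\phi_G$ meets the hypotheses of
\eqref{eq:ascent}, and $\|\nabla J\|\leq2\|\nabla F\|$.

(b) The learner first draws the policy's coins, which fix its actions for every
possible observation sequence. The raw feedback $y$ consists of the $H-1$
observations and a bit $r\sim\Bern(R)$, so $k=2|\mathcal O|^{H-1}$. For each
symbol $y$, let $W(y)$ be $r$ times the sum of the $H$ scores along the
corresponding trajectory. Then $\|W(y)\|\leq H$, and $W$ has mean $\nabla J$ on
raw independent feedback. The submitted rollout replaces the raw feedback by a
uniform symbol with probability $1/2$, so $\nu=1/2$. With groups of size one,
use
\begin{equation}
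U=2W(y)-\frac1k\sum_{y'}W(y').
\label{eq:multi}
\end{equation}
This has norm at most $3H$ and mean $\nabla J$ under independent execution.
Take $F=J$.

For the converse, use actions $a=0,1,2,3$ with
$\pi_\theta(a)=\frac14\bigl(1+\frac13\cos(\theta-a\pi/2)\bigr)$. This policy
satisfies \eqref{eq:regular}. Give the actions rewards $1,X,0,1/2$, where
$X\sim\Bern(1/2\pm\Delta)$ and $\Delta=40\epsilon\leq1/4$. The two possible
gradients are $J_\pm'(\theta)=(-\sin\theta\pm\Delta\cos\theta)/12$, so
\[
|J_+'(\theta)|+|J_-'(\theta)|
=\tfrac16\max\{|\sin\theta|,\Delta|\cos\theta|\}\geq\Delta/9
\qquad\text{for every }\theta.
\]
With at most $c/\Delta^2$ calls, Pinsker's inequality puts the two laws of
$\hat\theta$ within total variation $1/2$. Under one of them,
$\E|J'(\hat\theta)|\geq\Delta/36>\epsilon$.
\end{proof}

\section{Implications and limitations}
\paragraph{A long lifetime can be both cheaper and safer.}
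Per-group sharing makes $T$ calls and can bias the update by a constant. For
fixed $G$, $k$ and $\delta$, the layered cache makes $\tO(\sqrt T)$ calls and
bounds the bias of every bounded update.

\paragraph{What the learner sees determines the cost.}
The law depends on the feedback alphabet, however large the stored result is.
A test suite that returns only pass or fail can be reused heavily. Once
$k\geq\delta^2N$, no cache saves more than a constant factor in the worst case.
This applies to agents that read long random outputs, and $k$ grows
exponentially with the number of observations made of one result. A small
result space is easier than the worst case: $O(|\cX|/\delta^2)$ calls suffice
to learn $P$ itself.

\paragraph{Scope of the results.}
The savings are useful when a replay is much cheaper than a physical call. One
cache serves one distribution $P$, so unrelated tool calls need separate
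caches. The contract bounds the error of each update given the past. It does
not make the law of the whole run close to that of a fresh run. The learner in
the lower bound of Theorem~\ref{thm:law} is adversarial and knows $P$, so a
particular learner may need fewer calls. Theorem~\ref{thm:train} concerns
stationarity under \eqref{eq:regular}, and its rate uses the added feedback
noise. We have not optimized the constants or logarithms, and the parameters
in \eqref{eq:params} are too conservative for direct use.

\section{Conclusion}
Correctness conditional on the learner's history protects every bounded update
rule. Up to logarithms, it costs
$\min\{N,\sqrt{Nk/(\delta+\nu)}+k/\delta^2\}$ physical calls, and occasional
reweighting of stored results attains this cost. With bounded feedback,
nonconvex policy optimization then needs $\widetilde\Theta(\epsilon^{-2})$
physical calls, the same order as estimating the return of a single policy to
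accuracy $\epsilon$.

\appendix
\section{Influence of one exchange}
\label{app:swap}
We prove Lemma~\ref{lem:swap}. The ratio $\Lambda$ is a product of one factor
$1+r$ for each entry of the transcript. Given the preceding entries, the
rollout and all weight functions are the same under both arrangements of the
pools, and $\E r=0$. For $|z|\geq1$ and $|zr|\leq1/4$, Taylor's theorem gives
\begin{equation}
\tfrac12\leq(1+r)^z\leq1+zr+Cz^2r^2.
\label{eq:taylor}
\end{equation}
We have $r=0$ except at tests of levels $j-1$, $j$ and $j+1$, where those
levels exist, and at serving steps when $j=1$.

\paragraph{Tests.}
The exchange changes each of the two averages in $D$ by at most $6/m$ in
$\ell_1$. The unnormalized weight of each sign vector therefore changes by a
factor in $[e^{-\kappa},e^\kappa]$, where $\kappa=12\lambda/m$. The weight of
\textsf{stop} does not change. Since $\gamma_j\geq\tau$, \eqref{eq:params}
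gives
\begin{equation}
|z|\kappa\leq\frac{|z|\kappa\gamma_j}{\tau}
=\frac{48\,\ell(k+\ell)}{m\tau^2}\leq\frac{48}{C_0}.
\label{eq:small}
\end{equation}
Let $f$ be the probability of a correction at this test under the original
pools. The normalizing sum changes by a factor $1+O(\kappa f)$. Thus
$|r|\leq C\kappa$ on a correction and $|r|\leq C\kappa f$ on \textsf{stop}, so
$\E r^2\leq C\kappa^2f$. By \eqref{eq:taylor},
$\E(1+r)^z\leq1+C_1z^2\kappa^2f$ for an absolute constant $C_1$.

Put $\xi=2C_1z^2\kappa^2$, which is at most $1/2$ for large $C_0$. The lower
bound in \eqref{eq:taylor} gives
\begin{equation}
\E\bigl[(1+r)^z(1-\xi)^{\mathbf 1\{\text{correction}\}}\bigr]
\leq1+C_1z^2\kappa^2f-\xi f/2=1.
\label{eq:test}
\end{equation}
On every transcript, the caps allow at most
$10(4+1+\frac14)\gamma_j^2/\tau^2\leq53\gamma_j^2/\tau^2$ corrections at the
affected levels. By \eqref{eq:small}, for large $C_0$ the product of all their
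factors $1-\xi$ is at least $\exp(-106\,\xi\gamma_j^2/\tau^2)\geq e^{-1}$.

\paragraph{Serving.}
Here $j=1$ and $|z|=8\ell$. Because $1/4\leq w_1\leq3$, the exchange changes
the law $\mu$ in \eqref{eq:serve} to a law $\mu'$ with
$\|\mu'-\mu\|_1\leq C/m$. Every entry of $\mu$ is at least
$\max\{\nu,\delta/8\}/k\geq(\delta+\nu)/(9k)$. Hence, for large $C_0$,
\[
|zr|\leq\frac{C\ell k}{m\delta}\leq\frac14,\qquad
\E r^2=\sum_y\frac{(\mu'(y)-\mu(y))^2}{\mu(y)}
\leq\frac{Ck}{m^2(\delta+\nu)}.
\]
By \eqref{eq:taylor} and \eqref{eq:params},
\begin{equation}
\E(1+r)^z\leq\exp\Bigl(\frac{C\ell^2k}{m^2(\delta+\nu)}\Bigr)
\leq\exp\Bigl(\frac{\ell}{2N}\Bigr).
\label{eq:servestep}
\end{equation}

\paragraph{Combining the steps.}
Multiply the running product of the factors $(1+r)^z$ by $1-\xi$ at each
affected correction and by $e^{-\ell/(2N)}$ at each serving step. By
\eqref{eq:test} and \eqref{eq:servestep}, the result is a nonnegative
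supermartingale that starts at $1$ and has boundedly many steps. Therefore
$\E\Lambda^z\leq e^{1+\ell/2}\leq e^\ell$. \qed

\begin{thebibliography}{99}\small
\bibitem{gupta} S.~Gupta. Marginally correct tool caches can reverse
group-normalized policy updates. arXiv:2609.26866, 2026.
\bibitem{deepseekmath} Z.~Shao et al. DeepSeekMath: Pushing the limits of
mathematical reasoning in open language models. arXiv:2402.03300, 2024.
\bibitem{bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and
J.~Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
\bibitem{blanc} G.~Blanc. Subsampling suffices for adaptive data analysis.
STOC, 2023.
\bibitem{tvcache} A.~Vijaya Kumar, B.~Kataria, B.~Oh, E.~Manzoor and R.~Singh.
TVCache: A stateful tool-value cache for post-training LLM agents.
arXiv:2602.10986, 2026.
\bibitem{cacherl} M.~A.~Islam et al. CacheRL: Multi-turn tool-calling agents
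via cached rollouts and hybrid reward. arXiv:2606.14179, 2026.
\bibitem{sakib} N.~Sakib. Luck is not skill: When do paired rollouts help
group-relative RL of LLM agents? arXiv:2609.24144, 2026.
\bibitem{pegasus} A.~Ng and M.~Jordan. PEGASUS: A policy search method for
large MDPs and POMDPs. UAI, 2000.
\bibitem{yuan} R.~Yuan, R.~Gower and A.~Lazaric. A general sample complexity
analysis of vanilla policy gradient. AISTATS, 2022.
\bibitem{shen} Z.~Shen, A.~Ribeiro, H.~Hassani, H.~Qian and C.~Mi. Hessian
aided policy gradient. ICML, 2019.
\bibitem{xu} P.~Xu, F.~Gao and Q.~Gu. Sample efficient policy gradient methods
with recursive variance reduction. ICLR, 2020.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro and
B.~Woodworth. Lower bounds for non-convex stochastic optimization.
\emph{Mathematical Programming}, 2023.
\bibitem{foster} D.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan and
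B.~Woodworth. The complexity of making the gradient small in stochastic convex
optimization. COLT, 2019.
\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and
A.~Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
\bibitem{gribelyukada} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~Woodruff,
H.~Yu and S.~Zhou. Adaptive data analysis and adversarial robustness on
insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem{gribelyukstream} E.~Gribelyuk, H.~Lin, D.~Woodruff, H.~Yu and S.~Zhou.
Adversarial robustness on insertion-deletion streams. 2026.
\bibitem{pmw} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for
privacy-preserving data analysis. FOCS, 2010.
\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential
privacy. FOCS, 2007.
\bibitem{cohenlyu} E.~Cohen and X.~Lyu. The target-charging technique for
privacy analysis across interactive computations. NeurIPS, 2023.
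\bibitem{jung} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi and
M.~Shenfeld. A new analysis of differential privacy's generalization
guarantees. ITCS, 2020.
\bibitem{cmi} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via
conditional mutual information. COLT, 2020.
\bibitem{hu} M.~Hardt and J.~Ullman. Preventing false discovery in interactive
data analysis is hard. FOCS, 2014.
\bibitem{su} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the
hardness of preventing false discovery. COLT, 2015.
\bibitem{bsu} M.~Bun, T.~Steinke and J.~Ullman. Make up your mind: The price of
online queries in differential privacy. SODA, 2017.
\bibitem{han} Y.~Han, J.~Jiao and T.~Weissman. Minimax estimation of discrete
distributions under $\ell_1$ loss. \emph{IEEE Transactions on Information
Theory}, 2015.
\bibitem{kamath} S.~Kamath, A.~Orlitsky, D.~Pichapati and A.~T.~Suresh. On
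learning distributions from their samples. COLT, 2015.
\bibitem{davis} D.~Davis and B.~Recht. What is the objective of reasoning with
reinforcement learning? arXiv:2510.13651, 2025.
\bibitem{zhang} H.~Zhang et al. Self-retrospection distillation: Turning
post-hoc experiences into prior foresight. arXiv:2610.08077, 2026,
Proposition~2.
\end{thebibliography}
\end{document}
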